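\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mdframed,booktabs,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\SumT}{\sum_{t=1}^T}

\begin{document}
\title{Frozen Lagrangians with Predictions:\\ How Many Bits Make Long-Term Constraints Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization with $d$ adversarial long-term constraints, against the best action that satisfies them in aggregate. This benchmark is known to be unattainable, even with perfect predictions of the next cost and constraint functions. We determine how much information about the future makes it attainable. Given $b$ bits that describe the whole horizon, and next-round predictions of total squared error $E$, the minimax value of the larger of regret and violation is $\Theta(\sqrt E+T2^{-b/(2d)})$, up to an additive constant. All constants are absolute, the dimension of the actions is arbitrary, and no Slater condition is assumed. In particular, $d\log_2T\pm\cO(d)$ bits are necessary and sufficient for $\cO(\sqrt T)$ regret and violation. The algorithm receives one multiplier vector and never updates it. The lower bound covers side information of any form and survives a lookahead of order $T/\log\log T$ rounds. The results extend to moving benchmarks, and when each constraint is measured separately, $\cO(\varepsilon^{-2}\log d)$ bits give average error $\varepsilon$.
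\end{abstract}

\section{Introduction}

In online convex optimization (OCO) \cite{zinkevich}, a learner picks a point $x_t$ of a convex set $\X\subset\RR^N$ and then observes a convex cost $f_t$. In the \emph{constrained} problem it also observes a vector $g_t=(g_t^{(1)},\ldots,g_t^{(d)})$ of convex functions, which may represent the spending of $d$ advertisers or the load on $d$ links. Its performance is described by the regret and the constraint violation:
\begin{equation}
\cR_T=\SumT\big(f_t(x_t)-f_t(x^\star)\big),\qquad
\cV_T=\Big\|\Big[\SumT g_t(x_t)\Big]_+\Big\|. \label{eq:metrics}
\end{equation}
The learner is asked to meet the constraints only in aggregate. The natural benchmark $x^\star$ is therefore the best point of:
\[
\X_T^{\max}=\Big\{x\in\X \;\Big|\; \SumT g_t(x)\preceq0\Big\}.
\]
Mannor, Tsitsiklis and Yu \cite{mty} proved that no algorithm keeps both $\cR_T$ and $\cV_T$ sublinear against this benchmark. Most later work uses instead the set $\X_T$ of points that satisfy every single $g_t(x)\preceq0$. That set can be far smaller, and one bad round can make it empty.

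Anderson, Iosifidis and Leith \cite{llp} asked what predictions can contribute to constrained OCO. Their LLP algorithm uses forecasts of the next functions $f_t,g_t$, which we call \emph{local} predictions, to improve the bounds against $\X_T$. They also showed that $\X_T^{\max}$ remains out of reach when these forecasts are perfect \cite[Lemma 1]{llp}. Hence some \emph{global} prediction, about the horizon as a whole, is indispensable. The obvious candidates are unsatisfactory. Describing $x^\star$ takes a number of bits that grows with $N$, while the optimal multipliers of the offline problem, as we will see, are not enough. This leads to the question: \emph{what must be predicted in order to compete with $\X_T^{\max}$, and how much is each bit of prediction worth?}

\subsection{Related Work}

Against $\X_T$, Sinha and Vaze \cite{sv24} obtain $\cO(\sqrt T)$ regret and $\tilde\cO(\sqrt T)$ violation, even when rounds cannot offset each other. Smaller violation is possible in fixed dimension \cite{sv25,bmv}. Lekeufack and Jordan \cite{lj} replace $T$ by the local prediction error, and \cite{aiec} adds memory and moving comparators. These comparators are feasible in every round. Works that enlarge the benchmark require feasibility over short windows \cite{liakopoulos}, restrict the spending pattern \cite{braverman}, or guarantee only a fraction of the optimal reward \cite{immorlica,castiglioni}.

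Summarizing an instance by one number per constraint is a familiar idea in online allocation \cite{dh,vee,lattanzi}. Closest to our upper bound are Cummings et al.\ \cite{cummings}, who coordinate a separable convex program by broadcasting the rounded dual solution of a regularized problem. In these works each decision is taken \emph{after} its own functions are known, so the multiplier comes from offline duality. An OCO learner does not reproduce the offline solution, and our multiplier is instead a fixed point of the online dynamics.

Counting the bits supplied by a clairvoyant source is the approach of advice complexity \cite{survey}; see \cite{knapsack} for online knapsack. Our lower bound shares with the binary separation argument of \cite{binpacking} the idea of hiding a threshold in nested intervals. We know of no earlier bounds on the advice needed for constrained OCO.

\subsection{Contributions}

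We allow the benchmark to move with path length $P$, where $P=0$ gives $\X_T^{\max}$. With $b$ global bits and local predictions of total squared error $E$, we prove that the best achievable value of $\max\{\cR_T,\cV_T\}$ is, up to absolute constants:
\begin{equation}
\sqrt{E(1+P)}\;+\;T\,2^{-b/(2d)}. \label{eq:rate}
\end{equation}
Local predictions reduce only the first term and global bits reduce only the second.

Theorem \ref{th:flp} analyzes our algorithm, FLP (\emph{Frozen Lagrangians with Predictions}), and shows that every instance has a multiplier with which FLP matches the benchmark. Theorem \ref{th:minimax} states the rate \eqref{eq:rate}. Its main ingredient is Theorem \ref{th:lower}, which shows that any useful prediction must convey both a price and a quantity for each constraint. This is the origin of the factor $2$ in the exponent. Theorem \ref{th:many} concerns many constraints measured one at a time. There, a pipelined gradient method needs a number of bits that is only logarithmic in $d$, which is optimal for large $d$. Lemma \ref{lem:poly} computes a longer prediction efficiently, and Lemmas \ref{lem:trust} and \ref{lem:budget} examine wrong predictions. Table \ref{tab} collects the bounds.

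\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Paper}&\textbf{Benchmark}&\textbf{Predictions}&$\max\{\cR_T,\cV_T\}$\\
\midrule
\cite{llp}&$\X_T$&none / perfect local&$\cO(T^{3/4})$ / $\cO(\sqrt T)$\\
\cite{sv24}&$\X_T$&none&$\tilde\cO(\sqrt T)$\\
\cite{lj}&$\X_T$&local&$\tilde\cO(1+\sqrt E)$\\
\cite{mty,llp}&$\X_T^{\max}$&perfect local&$\Omega(T)$\\
\midrule
Cor.~\ref{cor:bits}&$\X_T^{\max}$&$\lceil d\log_2T\rceil$ bits&at most $16\sqrt T$\\
Cor.~\ref{cor:bits}&any feasible sequence&$\lceil2d\log_2T\rceil$ bits, perfect local&at most $8$\\
Thm.~\ref{th:minimax}&path length $P$&$b$ bits, local&$\Theta\big(\sqrt{E(1+P)}+T2^{-b/(2d)}\big)$\\
\bottomrule
\end{tabular}
\smallskip
\caption{The bounds of \cite{sv24,lj} hold for a stronger, per-round violation, and \cite{lj} uses its own measure of gradient error. The last row is up to an additive constant.}
\label{tab}
\end{table}

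\subsection{Assumptions and Notation}

Norms are Euclidean, $[\cdot]_+$ is the coordinatewise positive part, and $[\cdot]_\X$ is the projection on $\X$. Logarithms, entropy $H$ and mutual information $I$ are in base $2$. We write $h_t=(f_t,g_t)$, with components $h_t^{(0)},\ldots,h_t^{(d)}$, and we set:
\[
\Lambda=\big\{\lambda\in\RR_+^{d+1}:\|\lambda\|=1\big\}.
\]
An \emph{instance} is a sequence $\{h_t,\tilde h_t\}_{t\le T}$, fixed in advance, that satisfies the following.

\noindent\textbf{A1}. $\X\subset\RR^N$ is nonempty, convex and compact, and $\|x\|\le1$ on $\X$.

\noindent\textbf{A2}. The components of $h_t$ are convex, and the maps $f_t:\X\to\RR$ and $g_t:\X\to\RR^d$ are $1$-Lipschitz. They are revealed after $x_t$ is chosen.

\noindent\textbf{A3}. The local prediction $\tilde h_t$ is revealed before $x_t$ is chosen, and it has the same convexity and Lipschitz properties. Its error $e_t$ is the Lipschitz constant of $h_t-\tilde h_t$, and $E_t=\sum_{s\le t}e_s^2$.

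\noindent\textbf{A4}. For a given $P\ge0$, some sequence $\{u_t\}\subset\X$ has $\sum_{t=2}^T\|u_t-u_{t-1}\|\le P$ and $\SumT g_t(u_t)\preceq0$.

For affine functions, $e_t$ is the operator norm of the error in the Jacobian. Having no local predictions means $\tilde h_t=0$, and then $E_T\le2T$. Regret is measured against the cheapest sequence $\{u_t^\star\}$ allowed by \textbf{A4}, and we write:
\[
\cW_T=\max\{\cR_T,\cV_T\}.
\]

A \emph{$b$-bit scheme} consists of a predictor, which maps the instance to one of at most $2^b$ messages, and an online learner, which receives the message before round $1$. The two may share random coins. Delivering the same bits later could not help the learner. The minimax value is:
\[
\cW^\star(T,d,b,E,P)=\sup_{N,\X}\ \inf_{b\text{-bit schemes}}\ \sup_{\text{instances with }E_T\le E}\EE\,\cW_T .
\]

\subsection{Paper Organization}

Section \ref{sec:flp} presents FLP and its guarantee. Section \ref{sec:rates} establishes the optimal rate. Section \ref{sec:less} reduces the work of the predictor and the dependence on $d$. Section \ref{sec:budget} treats wrong predictions and budget constraints, and Section \ref{sec:concl} concludes. The Appendix proves the remaining statements.

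\section{The FLP Algorithm}\label{sec:flp}

The global prediction is a vector $\lambda\in\Lambda$. It weights the cost as well as the constraints, and the weight of the cost may be zero; this is why no Slater condition is needed. For a parameter $\mu>0$, we define the regularized Lagrangian and its prediction:
\[
\cL_t(x)=\lambda^\top h_t(x)+\frac\mu2\|x\|^2,\qquad
\tilde\cL_t(x)=\lambda^\top\tilde h_t(x)+\frac\mu2\|x\|^2 .
\]
With $\sigma_t=\sqrt{E_{t-1}/(1+P)}$, FLP plays:
\begin{equation}
x_t=\arg\min_{x\in\X}\Big\{\tilde\cL_t(x)+\frac{\sigma_t}2\|x-z_{t-1}\|^2\Big\}, \label{eq:x}
\end{equation}
and once $h_t$ is known it computes:
\begin{equation}
z_t=\arg\min_{x\in\X}\Big\{\cL_t(x)+\frac{\sigma_t}2\|x-z_{t-1}\|^2\Big\}. \label{eq:z}
\end{equation}
These are implicit versions of the optimistic steps in \cite{rs,jadbabaie}, and $z_t$ has the role of the prescient action in \cite{llp}. There is no dual update. Two details matter for the analysis: the term in $\mu$ is added in every round, and $\sigma_t$ does not depend on $\lambda$.

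\begin{algorithm}[t]
\caption{Frozen Lagrangians with Predictions (\textbf{FLP})}
\begin{algorithmic}
\STATE \textbf{Input:} $z_0\in\X$, $\mu>0$, $P\ge0$, global prediction $\lambda\in\Lambda$.
\FOR{$t=1,2,\ldots$}
\STATE Receive $\tilde h_t$ and play $x_t$ from \eqref{eq:x}.
\STATE Observe $h_t$, compute $z_t$ from \eqref{eq:z}, and update $E_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Performance}. Fix an instance and a sequence $\{u_t\}\subset\X$ of path length at most $P$, feasible or not. Let $\{x_t^\lambda\}$ be the actions of FLP with input $\lambda$, and define the \emph{excess vector}:
\[
\Gamma(\lambda)=\SumT\big(h_t(x_t^\lambda)-h_t(u_t)\big)\in\RR^{d+1}.
\]

\begin{mdframed}
\begin{theorem}\label{th:flp}
Assume \textbf{A1}--\textbf{A3} and let $B_T=5\sqrt{E_T(1+P)}+\mu T/2$.

\noindent\textbf{(a)} Every $\lambda\in\Lambda$ satisfies $\lambda^\top\Gamma(\lambda)\le B_T$.

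\noindent\textbf{(b)} There is a $\lambda^\star\in\Lambda$ such that, for every $\lambda\in\Lambda$:
\[
\big\|[\Gamma(\lambda)]_+\big\|\le B_T+\frac{2T}{\mu}\,\|\lambda-\lambda^\star\| .
\]
Under \textbf{A4} and with $u_t=u_t^\star$, the right side also bounds $\cR_T$ and $\cV_T$.
\end{theorem}
\end{mdframed}

\textbf{Discussion}. Part (b) says that a $d$-parameter family of online policies approximately dominates the entire offline Pareto frontier. It therefore also covers every monotone Lipschitz function of the totals $\sum_th_t$, such as the maximum load. The local predictions need not be trusted, since FLP adapts to $E_T$ without knowing it. The parameter $\mu$ trades a bias $\mu T/2$ against the sensitivity to errors in $\lambda$. Note that $\lambda^\star$ depends on the instance, on $\{u_t\}$ and on $\mu$, and it need not be an optimal multiplier of the offline problem.

Both parts of the proof use the fact that the minimizer $y$ of an $m$-strongly convex function $F$ on $\X$ satisfies:
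\begin{equation}
F(y)+\frac m2\|x-y\|^2\le F(x),\qquad\forall x\in\X. \label{eq:growth}
\end{equation}

\subsection{Lagrangian Bound}

Apply \eqref{eq:growth} with $m=\sigma_t$ to \eqref{eq:x} at the point $z_t$, and to \eqref{eq:z} at the point $u_t$:
\begin{align*}
\tilde\cL_t(x_t)-\tilde\cL_t(z_t)&\le\frac{\sigma_t}2\big(\|z_t-z_{t-1}\|^2-\|x_t-z_t\|^2\big),\\
\cL_t(z_t)-\cL_t(u_t)&\le\frac{\sigma_t}2\big(\|u_t-z_{t-1}\|^2-\|u_t-z_t\|^2-\|z_t-z_{t-1}\|^2\big).
\end{align*}
Since $\|\lambda\|=1$, the function $\cL_t-\tilde\cL_t$ is $e_t$-Lipschitz. Adding the two inequalities gives:
\begin{equation}
\cL_t(x_t)-\cL_t(u_t)\le\Delta_t+\frac{\sigma_t}2\big(\|u_t-z_{t-1}\|^2-\|u_t-z_t\|^2\big), \label{eq:step}
\end{equation}
where $\Delta_t=e_t\|x_t-z_t\|-\sigma_t\|x_t-z_t\|^2/2$.

We have $\Delta_t\le2e_t$ and $2\sigma_t\Delta_t\le e_t^2$, so $\Delta_t(2\sqrt{E_{t-1}}+e_t)\le3\sqrt{1+P}\,e_t^2$. If $e_t>0$, then $\sqrt{E_t}-\sqrt{E_{t-1}}\ge e_t^2/(2\sqrt{E_{t-1}}+e_t)$. If $e_t=0$, then $\Delta_t\le0$. In both cases $\Delta_t\le3\sqrt{1+P}(\sqrt{E_t}-\sqrt{E_{t-1}})$, and hence:
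\[
\SumT\Delta_t\le3\sqrt{E_T(1+P)}.
\]

Next, put $u_0=u_1$ and $A_t=\|u_t-z_t\|^2\in[0,4]$. By \textbf{A1}, $\|u_t-z_{t-1}\|^2\le A_{t-1}+4\|u_t-u_{t-1}\|$. As $\sigma_t$ is nondecreasing, the last terms of \eqref{eq:step} sum to at most:
\[
\frac12\SumT\sigma_t(A_{t-1}-A_t)+2\sigma_TP\le2\sigma_T(1+P)\le2\sqrt{E_T(1+P)} .
\]
Removing the regularizer from $\cL_t$ costs at most $\mu/2$ per round. This proves Theorem \ref{th:flp}(a).

\subsection{Regret and Violation Bound}

\begin{lemma}\label{lem:stable}
For all $\lambda,\lambda'\in\Lambda$ and all $t$, we have $\|x_t^\lambda-x_t^{\lambda'}\|\le\sqrt2\,\|\lambda-\lambda'\|/\mu$. Hence $\Gamma$ is $(2T/\mu)$-Lipschitz.
\end{lemma}

\begin{proof}
Suppose $F,F'$ are $m$-strongly convex, with minimizers $y,y'$, and $F-F'$ is $L$-Lipschitz. Adding \eqref{eq:growth} for the two functions gives $m\|y-y'\|^2\le L\|y-y'\|$, so $\|y-y'\|\le L/m$.

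Let $\delta=\|\lambda-\lambda'\|$ and $\zeta_t=\|z_t^\lambda-z_t^{\lambda'}\|$. The two objectives in \eqref{eq:z} are $(\mu+\sigma_t)$-strongly convex. They differ by $(\lambda-\lambda')^\top h_t$ plus an affine function of slope $\sigma_t\zeta_{t-1}$. Since $h_t$ is $\sqrt2$-Lipschitz:
\[
\zeta_t\le\frac{\sqrt2\,\delta+\sigma_t\zeta_{t-1}}{\mu+\sigma_t}.
\]
Induction from $\zeta_0=0$ gives $\zeta_t\le\sqrt2\delta/\mu$. The same fraction bounds $\|x_t^\lambda-x_t^{\lambda'}\|$, by \eqref{eq:x}. The last claim follows from the Lipschitz property of $h_t$.
\end{proof}

We now use the classical argument for the existence of market-clearing prices \cite{debreu}, with part (a) in place of Walras' law. Suppose that $\|[\Gamma(\lambda)]_+\|>B_T$ for every $\lambda\in\Lambda$. Then:
\[
\lambda\longmapsto[\Gamma(\lambda)]_+\big/\big\|[\Gamma(\lambda)]_+\big\|
\]
is a continuous map of $\Lambda$ into itself. The set $\Lambda$ is homeomorphic to a simplex, so by Brouwer's theorem the map has a fixed point. At that point $\lambda^\top\Gamma(\lambda)=\|[\Gamma(\lambda)]_+\|>B_T$, which contradicts part (a).

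Therefore some $\lambda^\star$ has $\|[\Gamma(\lambda^\star)]_+\|\le B_T$, and Lemma \ref{lem:stable} gives the bound for every $\lambda$. When $u_t=u_t^\star$, the first coordinate of $\Gamma$ is $\cR_T$ and the others dominate $\sum_tg_t(x_t)$. This proves Theorem \ref{th:flp}(b).

\section{Optimal Rates}\label{sec:rates}

To obtain a $b$-bit scheme, we round $\lambda^\star$ to a finite codebook. The next lemma is a standard volume estimate, proved in the Appendix.

\begin{lemma}\label{lem:net}
For $0<\delta\le16$, there is a set of at most $(16/\delta)^d$ points of $\Lambda$ such that every point of $\Lambda$ is within distance $\delta$ of the set.
\end{lemma}

Take $\delta=16\cdot2^{-b/d}$ and $\mu=2\sqrt\delta$. By Theorem \ref{th:flp}(b), for every $\{u_t\}$ of path length at most $P$, one of these at most $2^b$ codewords satisfies:
\begin{equation}
\big\|[\Gamma(\lambda)]_+\big\|\le\bar B_T\triangleq5\sqrt{E_T(1+P)}+8\,T\,2^{-b/(2d)}. \label{eq:upper}
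\end{equation}
For average error $\varepsilon$, this scheme describes $\lambda^\star$ to precision about $\varepsilon^2$. That may look wasteful, but no other kind of prediction does better.

\begin{mdframed}
\begin{theorem}\label{th:minimax}
There is an absolute constant $c>0$ such that, for all integers $T,d\ge1$ and $b\ge0$, all $E\in[0,2T]$ and all $P\in[0,T]$:
\[
c\Big(\sqrt{E(1+P)}+T2^{-b/(2d)}\Big)-1\ \le\ \cW^\star\ \le\ 5\sqrt{E(1+P)}+8\,T2^{-b/(2d)} .
\]
\end{theorem}
\end{mdframed}

The second term of the lower bound holds against much stronger learners. They may see many rounds ahead, and their side information may be real-valued or noisy.

\begin{mdframed}
\begin{theorem}\label{th:lower}
Let $b\ge0$ be real, let $\ell\ge0$ be an integer, and let $T\ge16(\ell+1)\log(2+b/d)$. There are a box $\X$ of dimension $N\le8d\log(2+b/d)$ and a random sequence $\{h_t\}$, satisfying \textbf{A1}, \textbf{A2} and $\X_T^{\max}\ne\emptyset$, with the following property. If $M$ is any random element with $I(M;\{h_t\})\le b$, and each $x_t$ is a function of $M$ and $\{h_s\}_{s\le t+\ell}$, then for every $P\ge0$:
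\[
\EE\,\cW_T\ge2^{-32}\,T\,2^{-b/(2d)} .
\]
\end{theorem}
\end{mdframed}

The case $\ell=0$ corresponds to perfect local predictions. A $b$-bit scheme is covered by letting $M$ consist of the message and the coins, because the coins are independent of the instance. We have not tried to optimize the constants.

\subsection{Absent and Perfect Local Predictions}

Substituting in \eqref{eq:upper} and Theorem \ref{th:minimax} gives the two thresholds.

\begin{corollary}\label{cor:bits}
Without local predictions, $\lceil d\log T\rceil$ bits give $\cR_T,\cV_T\le16\sqrt T$ against $\X_T^{\max}$. With perfect local predictions, $\lceil2d\log T\rceil$ bits give $\cR_T,\cV_T\le8$ against every sequence that is feasible in aggregate. Conversely, even with perfect local predictions and $P=0$, a guarantee $\cO(\sqrt T)$ requires $d\log T-\cO(d)$ bits, and a guarantee $\cO(1)$ requires $2d\log T-\cO(d)$ bits.
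\end{corollary}

By Theorem \ref{th:lower}, these requirements persist under a lookahead of a small constant times $T/\log\log T$ rounds.

\subsection{Inaccurate Multipliers}

\begin{corollary}\label{cor:noise}
Let $\delta\in(0,1]$. Suppose the global prediction is a point of $\Lambda$, which an adversary may replace by any point of $\Lambda$ within distance $\delta$. FLP with $\mu=2\sqrt\delta$ achieves $\cW_T\le5\sqrt{E_T(1+P)}+2T\sqrt\delta$. If $T\ge16\log(2+\log(16/\delta))$, then every predictor and learner suffer $\EE\,\cW_T\ge2^{-34}T\sqrt\delta$ in the worst case.
\end{corollary}

The first claim is Theorem \ref{th:flp}(b). For the second, the adversary rounds the prediction to the set of Lemma \ref{lem:net}, and Theorem \ref{th:lower} applies with $b=d\log(16/\delta)$. The square-root sensitivity is thus unavoidable, whatever meaning is given to the predicted vector.

\subsection{Proof of Theorem \ref{th:lower}}

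The learner spends $d$ budgets, and each budget has a hidden price. The binary digits of the price are disclosed in batches. Before each batch, the learner must make a purchase whose correct size is determined by that batch. Once the price is known, there is an offer at exactly that price, and the correct amount to buy depends on a demand that arrives last. For average error $2^{-n}$, the learner must therefore anticipate about $n$ digits of the price and $n$ digits of the quantity.

\textbf{Stages}. Let $n=\lfloor b/(2d)\rfloor+22$, and for $i\ge0$ define:
\[
k_i=\big[n-2^i-10(i+2)\big]_+ .
\]
Thus $k_0=n-21\ge1$. Let $J$ be the first index with $k_J=0$. Then $1\le J\le\lceil\log n\rceil$, and:
\[
J+2\le\log(8n)\le\log(176+4b/d)\le8\log(2+b/d).
\]
For $1\le i\le J$ put $m_i=k_{i-1}-k_i\ge0$. Since $k_{i-1}=n-2^{i-1}-10(i+1)$ in this range:
\begin{equation}
2m_i+k_i=2k_{i-1}-k_i\le n-10i. \label{eq:digits}
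\end{equation}

The stages are played in the order $i=J,J-1,\ldots,1,0,-1$. Stage $i$ has weight $a_i$, length $T_i$ and scale $s_i$, given by:
\[
a_i=4^{-i-3},\qquad T_i=\lceil2^{-i-4}T\rceil,\qquad s_i=a_iT/T_i\le2^{-i-2}.
\]
Each stage is followed by $\ell$ idle rounds. This takes at most $T/4+(J+2)(\ell+1)\le T$ rounds, and any remaining rounds are idle as well.

\textbf{Instance}. An action has coordinates $x_{ij}=s_iy_{ij}/\sqrt d$ with $y_{ij}\in[0,1]$, for $-1\le i\le J$ and $1\le j\le d$. Hence $N=d(J+2)$ and $\|x\|^2\le\sum_is_i^2\le1$.

Draw $U_1,\ldots,U_d,Y_1,\ldots,Y_d$ independently and uniformly from $[0,1)$. Define the price of budget $j$ and its approximation in stage $i\ge1$ by:
\[
p_j=2-U_j,\qquad\pi_{ij}=2-2^{-k_i}\lfloor2^{k_i}U_j\rfloor .
\]
Define a comparator by:
\[
y^\star_{ij}=2^{k_i}U_j-\lfloor2^{k_i}U_j\rfloor\quad(i\ge1),\qquad
y^\star_{0j}=Y_j,\qquad
y^\star_{-1,j}=1-\frac1{a_{-1}}\sum_{i=0}^Ja_iy^\star_{ij}.
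\]
The last value lies in $[2/3,1]$, because $\sum_{i\ge0}a_i\le a_{-1}/3$. The rewards are:
\[
r_{ij}(y)=\pi_{ij}y-2^{-k_i}\frac{y^2}2\quad(i\ge1),\qquad
r_{0j}(y)=p_jy,\qquad
r_{-1,j}(y)=3\min\{y,y^\star_{-1,j}\}.
\]
They are concave on $[0,1]$, with slopes in $[0,3]$. Let $\gamma=a_{-1}/\sqrt d$. In every round of stage $i$ we use:
\[
f_t(x)=-\frac{s_i}{3d}\sum_{j=1}^dr_{ij}(y_{ij}),\qquad g_t^{(j)}(x)=x_{ij}-\gamma,
\]
and in idle rounds $f_t=0$ and $g_t^{(j)}=-\gamma$. The function $f_t$ depends on $d$ coordinates of $x$, with slope at most $1/\sqrt d$ in each, so \textbf{A2} holds. At the comparator, the total of constraint $j$ is $(T/\sqrt d)\big(\sum_{i\ge-1}a_iy_{ij}^\star-a_{-1}\big)=0$. Thus the comparator belongs to $\X_T^{\max}$. The sequence $\{h_t\}$ and the pair $(U,Y)$ determine each other.

\textbf{Small error forces accurate purchases}. Let $\bar y_{ij}$ be the average of the learner's coordinate $y_{ij}$ over stage $i$, and put:
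\[
D_{ij}=\bar y_{ij}-y^\star_{ij},\qquad
Q_j=\sum_{i=1}^Ja_i2^{-k_i-1}D_{ij}^2,\qquad
S_j=\sum_{i=0}^Ja_iD_{ij}.
\]
For $i\ge1$ we have $r_{ij}'(y_{ij}^\star)=p_j$, so $r_{ij}(y^\star_{ij})-r_{ij}(\bar y_{ij})=2^{-k_i-1}D_{ij}^2-p_jD_{ij}$. The regret is at least the excess cost over our comparator. By concavity of the rewards:
\[
\frac{3\cR_T}T\ge\frac1d\sum_{j=1}^d\Big(Q_j-p_jS_j+3a_{-1}[-D_{-1,j}]_+\Big).
\]
The learner's total for constraint $j$ is $Tv_j/\sqrt d$, where $v_j=S_j+a_{-1}D_{-1,j}$. By Cauchy--Schwarz, $\cV_T/T\ge\frac1d\sum_j[v_j]_+$. Moreover, $[v_j]_++a_{-1}[-D_{-1,j}]_+\ge[S_j]_+$, and $3[S_j]_+-p_jS_j\ge|S_j|$ because $1\le p_j\le2$. Combining these facts:
\begin{equation}
\frac1d\sum_{j=1}^d\big(Q_j+|S_j|\big)\le\frac{3(\cR_T+\cV_T)}T\le\frac{6\cW_T}T. \label{eq:key}
\end{equation}

Suppose, for a contradiction, that $\EE\,\cW_T\le2^{-n-10}T$. Let $\mathbf j$ be an independent uniform index in $\{1,\ldots,d\}$. Then \eqref{eq:key} gives $\EE(Q_{\mathbf j}+|S_{\mathbf j}|)\le2^{-n-7}$. In particular, $\EE D_{i\mathbf j}^2\le2^{k_i+2i-n}$ for $1\le i\le J$, and \eqref{eq:digits} yields $\EE(2^{m_i}D_{i\mathbf j})^2\le2^{-8i}$. Using also $a_0=2^{-6}$, we obtain:
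\begin{equation}
\EE\big|2^{m_i}D_{i\mathbf j}\big|\le2^{-4i}\quad(1\le i\le J),\qquad
\EE\big|2^nS_{\mathbf j}/a_0\big|\le1. \label{eq:accurate}
\end{equation}

\textbf{Accurate purchases require information}. We use the following lemma, proved in the Appendix.

\begin{lemma}\label{lem:entropy}
Let $X,\hat X$ be real random variables such that the fractional part of $X$ is uniform on $[0,1)$ and $\EE|X-\hat X|\le s$, where $0<s\le1$. Then $H(\lfloor X\rfloor-\lfloor\hat X\rfloor)\le9s^{1/4}$.
\end{lemma}

For $1\le i\le J$ let $Z_{ij}=\lfloor2^{m_i}y_{ij}^\star\rfloor$. This integer consists of the binary digits of $U_j$ in positions $k_i+1,\ldots,k_{i-1}$. Write $Z_i=(Z_{ij})_j$ and $Z_{>i}=(Z_{i+1},\ldots,Z_J)$.

Because of the idle rounds, the learner sees nothing of later stages while it plays stage $i$. The functions it has seen depend only on the first $k_i$ digits of each $U_j$, that is, on $Z_{>i}$. Hence $\bar y_{ij}$ is a function of $(M,Z_{>i})$. Subadditivity and concavity of entropy, followed by Lemma \ref{lem:entropy} and \eqref{eq:accurate}, give:
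\[
H(Z_i\mid M,Z_{>i})\le\sum_{j=1}^dH\big(Z_{ij}-\lfloor2^{m_i}\bar y_{ij}\rfloor\big)
\le d\,H\big(Z_{i\mathbf j}-\lfloor2^{m_i}\bar y_{i\mathbf j}\rfloor\big)\le9d\,2^{-i}.
\]
The vector $(Z_1,\ldots,Z_J)$ consists of $dk_0$ independent fair bits. By the chain rule:
\begin{equation}
I(M;U)\ge dk_0-9d=d(n-30). \label{eq:price}
\end{equation}

For the quantity, consider the estimate:
\[
\hat Y_j=\bar y_{0j}+\frac1{a_0}\sum_{i=1}^Ja_iD_{ij}=Y_j+\frac{S_j}{a_0}.
\]
The first expression is a function of $(M,U)$, since $Y$ appears only in stage $-1$. The vector $Z_0=(\lfloor2^nY_j\rfloor)_j$ consists of $dn$ fair bits independent of $U$. The same argument, with the second bound in \eqref{eq:accurate}, gives $H(Z_0\mid M,U)\le9d$. Therefore:
\begin{equation}
I(M;Y\mid U)\ge d(n-9). \label{eq:quantity}
\end{equation}

Adding \eqref{eq:price} and \eqref{eq:quantity}, we find $I(M;U,Y)\ge d(2n-39)>b$, a contradiction. We conclude that $\EE\,\cW_T>2^{-n-10}T\ge2^{-32}T2^{-b/(2d)}$. \hfill$\square$

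In this instance the numbers $p_j/(3\sqrt d)$ are optimal offline multipliers. Inequality \eqref{eq:quantity} shows that a learner who is told them exactly still needs $d(n-9)$ further bits.

\subsection{Proof of Theorem \ref{th:minimax}}

The upper bound is \eqref{eq:upper}. For the first term of the lower bound we use the next lemma, proved in the Appendix.

\begin{lemma}\label{lem:local}
For $E\le2T$, $P\le T$ and every finite $b$, we have $\cW^\star\ge\sqrt{E(1+P)/12}$. This holds already for instances with $g_t=0$ and $\tilde h_t=0$.
\end{lemma}

If $T\ge64$ and $b\le2d\log T$, then $T\ge16\log(2+b/d)$. Theorem \ref{th:lower} with $\ell=0$ and $\tilde h_t=h_t$ then gives $\cW^\star\ge2^{-32}T2^{-b/(2d)}$. In all other cases $T2^{-b/(2d)}\le64$. Hence $\cW^\star\ge2^{-32}T2^{-b/(2d)}-1$ always. Averaging this bound with Lemma \ref{lem:local} proves the theorem with $c=2^{-33}$. \hfill$\square$

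\section{Faster And Shorter Predictions}\label{sec:less}

\subsection{FLP with Several Multipliers}

The predictor can find the codeword in \eqref{eq:upper} by simulating all $2^b$ candidates. For the values of $b$ in Corollary \ref{cor:bits}, this is polynomial in $T$ for fixed $d$, but exponential in $d$. A longer message avoids the search.

\begin{lemma}\label{lem:poly}
Given the instance and $\{u_t^\star\}$, one can find at most $d+2$ multipliers and convex weights such that the weighted average of the corresponding FLP runs has $\cW_T\le5\sqrt{E_T(1+P)}+4$. The message has $\cO(d^2\log(2dT))$ bits. Finding it takes $\cO(d^2\log(2T))$ simulations of FLP and polynomially many further arithmetic operations.
\end{lemma}

The proof, in the Appendix, adapts the ellipsoid argument of Papadimitriou and Roughgarden \cite{pr}.

\subsection{Many Constraints}

When $d$ is large, it is natural to normalize and measure each constraint separately. In this subsection we only assume that each component $h_t^{(j)}$ is convex and $1$-Lipschitz, and we measure violation by $\max_j[\sum_tg_t^{(j)}(x_t)]_+$. There are no local predictions. Let $\cW^\star_\infty$ be the resulting minimax value. Here far less than one bit per constraint is enough.

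\begin{mdframed}
\begin{theorem}\label{th:many}
For integers $T,d,b\ge1$ and $P\in[0,T]$:
\[
\cW_\infty^\star=\cO\bigg(\sqrt{T(1+P)}+T\min\bigg\{1,\sqrt{\frac{\log(d+1)}b}\bigg\}\bigg).
\]
For $b\le\sqrt d$, this bound is tight up to an absolute constant.
\end{theorem}
\end{mdframed}

We prove the upper bound here and the lower bound in the Appendix. Let:
\[
K=\Big\lfloor\min\Big\{\frac T{1+P},\ \frac b{\log(d+1)}\Big\}\Big\rfloor .
\]
If $K=0$, the trivial bound $2T$ suffices. Otherwise the message is a list $j_1,\ldots,j_K\in\{0,\ldots,d\}$. The learner keeps $K$ points $x_t^1,\ldots,x_t^K$, with $x_t^1=x_1^k=z_0$ for all $t$ and $k$. It plays their average and passes each point one step down a pipeline:
\begin{equation}
x_t=\frac1K\sum_{k=1}^Kx_t^k,\qquad
x_{t+1}^{k+1}=\Big[x_t^k-\eta\nabla h_t^{(j_k)}(x_t^k)\Big]_\X,\qquad\eta=\sqrt{8/K}. \label{eq:pipe}
\end{equation}
Here $\nabla$ denotes a subgradient of norm at most $1$, selected by a fixed rule.

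The predictor best-responds to a no-regret player, as in \cite{fs}. The pipeline makes this compatible with online play. Indeed, $x_t^k$ depends only on $h_1,\ldots,h_{t-1}$ and on $j_1,\ldots,j_{k-1}$. The predictor can therefore compute, for $k=1,\ldots,K$ in turn:
\[
\Gamma_k=\SumT\big(h_t(x_t^k)-h_t(u_t^\star)\big),\qquad j_k\in\arg\max_j\Gamma_k^{(j)} .
\]
By convexity, for every $j\in\{0,\ldots,d\}$:
\begin{equation}
\SumT\big(h_t^{(j)}(x_t)-h_t^{(j)}(u_t^\star)\big)
\le\frac1K\sum_{k=1}^K\Gamma_k^{(j)}
\le\frac1K\sum_{k=1}^K\SumT\big(h_t^{(j_k)}(x_t^k)-h_t^{(j_k)}(u_t^\star)\big). \label{eq:grid}
\end{equation}

Split the double sum into the $T+K-1$ diagonals on which $t-k$ is constant. Along each diagonal, \eqref{eq:pipe} is projected gradient descent. Since projections are nonexpansive, each term is at most:
\[
\frac1{2\eta}\Big(\|x_t^k-u_t^\star\|^2-\|x_{t+1}^{k+1}-u_t^\star\|^2\Big)+\frac\eta2 .
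\]
Replacing $u_t^\star$ by $u_{t+1}^\star$ changes a squared distance by at most $4\|u^\star_{t+1}-u^\star_t\|$. A diagonal with $m$ terms, along which the comparator moves by $P'$, thus contributes at most $2(1+P')/\eta+\eta m/2$. Each move of the comparator is seen by at most $K$ diagonals. As $K(1+P)\le T$, the double sum is at most:
\[
\frac{2(T+K+KP)}\eta+\frac{\eta KT}2\le\frac{4T}\eta+\frac{\eta KT}2=T\sqrt{8K}.
\]
By \eqref{eq:grid}, the regret and the violation of each constraint are at most $T\sqrt{8/K}$, as required.

\section{Wrong Predictions And Budget Constraints}\label{sec:budget}

With an arbitrary $\lambda$, FLP retains the weighted guarantee of Theorem \ref{th:flp}(a). One might hope to retain small violation as well. The two-instance argument of \cite{mty} rules this out for every learner.

\begin{lemma}\label{lem:trust}
For even $T$ there are two instances, with $d=1$ and perfect local predictions, such that the following holds for any learner. If it receives the same message on both, its expected regret on the first and its expected violation on the second sum to $T/2$.
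\end{lemma}

\begin{proof}
Let $\X=[0,1]$, with $f_t(x)=-x$ and $g_t(x)=x$ for $t\le T/2$. Afterwards $f_t=0$, while $g_t=-1$ in the first instance and $g_t=0$ in the second. The sum $S=\sum_{t\le T/2}x_t$ has the same law in both. The regret on the first instance is $T/2-S$, and the violation on the second is $S$.
\end{proof}

Budgets are an important exception. Suppose that $T$ is known, and that a known action $x^\circ$ spends nothing:
\begin{equation}
g_t(x)\succeq g_t(x^\circ)=-\gamma\mathbf1,\qquad\forall t,\ \forall x\in\X, \label{eq:budget}
\end{equation}
where $\gamma>0$. The spending in round $t$ is $c_t=g_t(x_t)+\gamma\mathbf1\in[0,2]^d$. The instances of Theorem \ref{th:lower} have this form. \emph{Guarded} FLP follows FLP in round $t$ if $\sum_{s<t}c_s\preceq(\gamma T-2)\mathbf1$, and plays $x^\circ$ otherwise.

\begin{lemma}\label{lem:budget}
Under \eqref{eq:budget}, guarded FLP has $\cV_T=0$ for every message. For a suitable $b$-bit message it also has $\cR_T\le\bar B_T+2(\bar B_T+2)/\gamma$, with $\bar B_T$ from \eqref{eq:upper}.
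\end{lemma}

\begin{proof}
The guard keeps the total spending at most $\gamma T$ in every coordinate, so $\cV_T=0$. Let $\tau=(\bar B_T+2)/(\gamma T)$. If $\tau>1$, the claim follows from $\cR_T\le2T$.

Otherwise let $u_t=(1-\tau)u_t^\star+\tau x^\circ$. This sequence has path length at most $P$, costs at most $2\tau T$ more than $\{u_t^\star\}$, and satisfies $\sum_tg_t(u_t)\preceq-(\bar B_T+2)\mathbf1$. Send the codeword that \eqref{eq:upper} provides for $\{u_t\}$. The unguarded run then spends at most $\gamma T-2$ of each budget. Spending is nonnegative, so the guard is never triggered, and $\cR_T\le\bar B_T+2\tau T$.
\end{proof}

\section{Conclusions}\label{sec:concl}

What separates an online learner from $\cO(\sqrt T)$ regret and violation against $\X_T^{\max}$ is $\log T\pm\cO(1)$ bits per constraint, however large the action space is. These bits can be delivered as a single multiplier, and local predictions cannot replace them. Our results measure the information that a predictor must supply; they do not say when it can be obtained from data. Three questions remain open: computing the prediction in time polynomial in $d$ at the optimal bit rate, finding the exact rate for a fixed dimension $N$, and making Theorem \ref{th:many} tight for $b>\sqrt d$.

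\begin{thebibliography}{99}
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' \emph{ICML}, 2003.
\bibitem{mty} S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, ``Online learning with sample path constraints,'' \emph{JMLR}, vol. 10, 2009.
\bibitem{llp} D. Anderson, G. Iosifidis, and D. J. Leith, ``Lazy Lagrangians with predictions for online learning,'' arXiv:2201.02890, 2022.
\bibitem{sv24} A. Sinha and R. Vaze, ``Optimal algorithms for online convex optimization with adversarial constraints,'' \emph{NeurIPS}, 2024.
\bibitem{sv25} A. Sinha and R. Vaze, ``Beyond $\tilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints,'' arXiv:2505.06709, 2025.
\bibitem{bmv} H. Balasundaram, K. K. Mahendran, and R. Vaze, ``Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization,'' arXiv:2603.20671, 2026.
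\bibitem{lj} J. Lekeufack and M. I. Jordan, ``An optimistic algorithm for online convex optimization with adversarial constraints,'' arXiv:2412.08060, 2024.
\bibitem{aiec} M. Abdullah, G. Iosifidis, S. E. Elayoubi, and T. Chahed, ``Dynamic optimistic constrained OCO with memory via delay equivalence,'' arXiv:2611.08302, 2026.
\bibitem{liakopoulos} N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, ``Cautious regret minimization: Online optimization with long-term budget constraints,'' \emph{ICML}, 2019.
\bibitem{braverman} M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, ``A new benchmark for online learning with budget-balancing constraints,'' arXiv:2503.14796, 2025.
\bibitem{immorlica} N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, ``Adversarial bandits with knapsacks,'' \emph{FOCS}, 2019.
\bibitem{castiglioni} M. Castiglioni, A. Celli, A. Marchesi, G. Romano, and N. Gatti, ``A unifying framework for online optimization with long-term constraints,'' arXiv:2209.07454, 2022.
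\bibitem{dh} N. R. Devanur and T. P. Hayes, ``The adwords problem: Online keyword matching with budgeted bidders under random permutations,'' \emph{EC}, 2009.
\bibitem{vee} E. Vee, S. Vassilvitskii, and J. Shanmugasundaram, ``Optimal online assignment with forecasts,'' \emph{EC}, 2010.
\bibitem{lattanzi} S. Lattanzi, T. Lavastida, B. Moseley, and S. Vassilvitskii, ``Online scheduling via learned weights,'' \emph{SODA}, 2020.
\bibitem{cummings} R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, ``Coordination complexity: Small information coordinating large populations,'' \emph{ITCS}, 2016.
\bibitem{survey} J. Boyar, L. M. Favrholdt, C. Kudahl, K. S. Larsen, and J. W. Mikkelsen, ``Online algorithms with advice: A survey,'' \emph{ACM Computing Surveys}, vol. 50, 2017.
\bibitem{knapsack} H.-J. B\"ockenhauer, D. Komm, R. Kr\'alovi\v{c}, and P. Rossmanith, ``The online knapsack problem: Advice and randomization,'' \emph{Theoretical Computer Science}, vol. 527, 2014.
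\bibitem{binpacking} J. Boyar, S. Kamali, K. S. Larsen, and A. L\'opez-Ortiz, ``Online bin packing with advice,'' \emph{Algorithmica}, vol. 74, 2016.
\bibitem{rs} A. Rakhlin and K. Sridharan, ``Optimization, learning, and games with predictable sequences,'' \emph{NeurIPS}, 2013.
\bibitem{jadbabaie} A. Jadbabaie, A. Rakhlin, S. Shahrampour, and K. Sridharan, ``Online optimization: Competing with dynamic comparators,'' \emph{AISTATS}, 2015.
\bibitem{debreu} G. Debreu, ``Market equilibrium,'' \emph{PNAS}, vol. 42, 1956.
\bibitem{pr} C. H. Papadimitriou and T. Roughgarden, ``Computing correlated equilibria in multi-player games,'' \emph{Journal of the ACM}, vol. 55, 2008.
\bibitem{fs} Y. Freund and R. E. Schapire, ``Adaptive game playing using multiplicative weights,'' \emph{Games and Economic Behavior}, vol. 29, 1999.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
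\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:net}}

For $\delta>2$ a single point suffices. For $\delta\le2$, take a maximal subset of $\Lambda$ whose pairwise distances exceed $\delta$. Every point of $\Lambda$ is within $\delta$ of this subset. The balls of radius $\delta/2$ around its points are disjoint, and they lie in the shell of $\RR^{d+1}$ with radii $1\pm\delta/2$. Their number is therefore at most:
\[
\frac{(1+\delta/2)^{d+1}-(1-\delta/2)^{d+1}}{(\delta/2)^{d+1}}
\le2(d+1)\Big(1+\frac2\delta\Big)^d\le4^d\Big(\frac4\delta\Big)^d .
\]

\subsection{Proof of Lemma \ref{lem:entropy}}

Let $\kappa=\lfloor X\rfloor-\lfloor\hat X\rfloor$ and $\Delta=|X-\hat X|$. Let $\phi$ be the distance from $X$ to the nearest integer, which is uniform on $[0,1/2]$. If $\Delta<\phi$ then $\kappa=0$, and in any case $|\kappa|\le\Delta+1$. By Markov's inequality:
\[
\EE|\kappa|\le s+\Pr(\phi\le\sqrt s)+\Pr(\Delta>\sqrt s)\le s+3\sqrt s\le4\sqrt s .
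\]
For $\theta>0$, compare the law of $\kappa$ with the law on $\mathbb Z$ proportional to $e^{-\theta|k|}$. Relative entropy is nonnegative, so:
\[
H(\kappa)\ln2\le\theta\,\EE|\kappa|+\ln\Big(1+\frac2{e^\theta-1}\Big)\le4\theta\sqrt s+\frac2\theta .
\]
Choose $\theta=s^{-1/4}$ and note that $6/\ln2<9$.

\subsection{Proof of Lemma \ref{lem:local}}

Let $\X$ be the unit ball of $(\RR^\nu)^T$. Let $\xi_t$ have independent uniform entries $\pm1/\sqrt\nu$ in the $t$-th group of coordinates, and zeros elsewhere. The vectors $\xi_t$ are orthonormal. Put $\alpha=\sqrt{E/(2T)}\le1$ and $f_t(x)=-\alpha\,\xi_t^\top x$, with $g_t=0$ and $\tilde h_t=0$. Then $E_T\le E$.

Let $m=1+\lfloor P/2\rfloor$, so that $(1+P)/3\le m\le T$. Split the horizon into $m$ intervals, each of length at least $T/(2m)$. On an interval $A$, the comparator plays $|A|^{-1/2}\sum_{t\in A}\xi_t$. Its path length is at most $2(m-1)\le P$, and its total cost is:
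\[
-\alpha\sum_A\sqrt{|A|}\le-\alpha\sqrt{mT/2}\le-\sqrt{E(1+P)/12}.
\]

Now condition on the coins and on $\xi_1,\ldots,\xi_{t-1}$. The action $x_t$ is then one of at most $2^b$ fixed vectors, one per message, and each such vector $x$ has $\EE(\xi_t^\top x)^2\le1/\nu$. Bounding the maximum by the root of the sum of squares gives $\EE\,\xi_t^\top x_t\le\sqrt{2^b/\nu}$. Hence $\EE\cR_T\ge\sqrt{E(1+P)/12}-T\sqrt{2^b/\nu}$. Let $\nu\to\infty$.

\subsection{Proof of Lemma \ref{lem:poly}}

Take $\mu=1/T$ and $u_t=u_t^\star$. Then $B_T=5\sqrt{E_T(1+P)}+1/2$, and $\|\Gamma(\lambda)\|\le3T$ for all $\lambda$. Let $C=\{\theta\in\RR_+^{d+1}:\|\theta\|\le1\}$, so that $\|[v]_+\|=\max_{\theta\in C}\theta^\top v$.

Run the central-cut ellipsoid method from the unit ball of $\RR^{d+1}$. Each step multiplies the volume by at most $e^{-1/(2d+4)}$ \cite{gls}. If the current center $\theta$ lies outside $C$, cut with a hyperplane that separates it from $C$. Otherwise, round and normalize the direction of $\theta$ to obtain $\lambda\in\Lambda$, described by $\cO(d\log(2dT))$ bits, with $\big\|\theta-\|\theta\|\lambda\big\|\le1/(3T)$. Simulate FLP to compute $\Gamma(\lambda)$. By Theorem \ref{th:flp}(a), $\theta^\top\Gamma(\lambda)\le B_T+1$. If $\Gamma(\lambda)=0$, this multiplier alone suffices. If not, keep the half-space $\{\theta':(\theta'-\theta)^\top\Gamma(\lambda)\ge0\}$.

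Let $\lambda_1,\lambda_2,\ldots$ be the multipliers tried, and put $\psi(\theta)=\min_i\theta^\top\Gamma(\lambda_i)$. No point of $C$ with $\psi\ge B_T+1$ is ever cut off. Suppose $\psi(\theta_0)>B_T+2$ for some $\theta_0\in C$. As $\psi$ is $3T$-Lipschitz, the whole set $\theta_0+(C-\theta_0)/(6T)$ survives. Its volume is $(12T)^{-(d+1)}$ times that of the unit ball, which is impossible after $\cO(d^2\log(2T))$ steps.

Thus $\max_C\psi\le B_T+2$. By the minimax theorem, some convex weights $\alpha_i$ satisfy $\|[\sum_i\alpha_i\Gamma(\lambda_i)]_+\|\le B_T+2$. Minimizing this norm is a convex problem, which we solve to accuracy $1/2$. Carath\'eodory's theorem reduces the number of nonzero weights to $d+2$. Rounding the weights within $1/(3T)$ in $\ell_1$ adds at most $1$ to the norm. Finally, by convexity, the excess vector of the actions $\sum_i\alpha_ix_t^{\lambda_i}$ is coordinatewise at most $\sum_i\alpha_i\Gamma(\lambda_i)$.

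\subsection{Proof of the Lower Bound in Theorem \ref{th:many}}

Lemma \ref{lem:local} with $E=2T$ gives the term $\sqrt{T(1+P)}$. It also settles all bounded values of $T$, so we assume that $T$ exceeds a large absolute constant. If $d<2^{20}$, then $b<2^{10}$. Theorem \ref{th:lower} with one constraint, the others being zero, then gives $\Omega(T)$.

Let $d\ge2^{20}$ and $k=\lceil4(b+1)/\log d\rceil$. Then $k\le b+1\le2\sqrt d$, and so $16k/d\le d^{-1/4}$. Let $\X$ be the unit ball of $\RR^d$. Draw a uniformly random set $S\subset\{1,\ldots,d\}$ of size $k$, and let $u=\mathbf1_S/\sqrt k$. All costs are zero. With $\tau=\lfloor T/2\rfloor$, we set $g_t(x)=-x$ in the first $\tau$ rounds, $g_t(x)=u$ in the next $\tau$ rounds, and $g_t=0$ in the remaining round, if any. Then $u\in\X_T^{\max}$.

Let $\bar x$ be the learner's average action over the first $\tau$ rounds. The violation is at least $\tau/(2\sqrt k)$ unless $S$ is contained in $\{j:\bar x_j>1/(2\sqrt k)\}$. That set has fewer than $4k$ elements, and hence at most $16^k$ subsets. Given the coins, $\bar x$ takes at most $2^b$ values. The probability of containment is therefore at most:
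\[
\frac{2^b\,16^k}{\binom dk}\le2^b\Big(\frac{16k}d\Big)^k\le2^bd^{-k/4}\le\frac12 .
\]
The expected violation is thus at least $\tau/(4\sqrt k)$, which is $\Omega\big(T\min\{1,\sqrt{\log(d+1)/b}\}\big)$.

\end{document}
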